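# Monotone schemes of arbitrary order for uniformly elliptic obstacle problems with piecewise smooth solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone difference schemes on uniform grids, with stencils of fixed width, are constructed for unilateral and bilateral obstacle problems in any dimension. The operator is uniformly elliptic and may be fully nonlinear and nonconvex. The schemes converge whenever the comparison principle holds. They attain any prescribed order in $L^\infty$ if the solution is $C^{1,1}$ and piecewise smooth or, more generally, is $C^{1,1}$ and locally a root of a monic polynomial with smooth coefficients. The free boundary may be singular. The proof rests on a maximum principle for semi-algebraic functions whose sign is known only at grid points. For unilateral problems with smooth data and a regular solution, a simpler polynomial scheme has the same order. For convex operators, a semi-smooth Newton method solves this scheme with global and superlinear convergence. For the Laplacian, an explicit five-point scheme locates a regular free boundary to second order.

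**Mathematics Subject Classification.** 65N06, 65N15, 49J40, 35R35, 14P10.

**Keywords and phrases.** Obstacle problems, monotone schemes, order barriers, semi-smooth Newton methods, Perron's method, semi-algebraic functions.

## 1. Introduction

We study the discretization of obstacle problems of the form

$$
\begin{cases}
\varphi\le y\le\psi \ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
A(y)\le f\ \text{ where } y>\varphi,\qquad A(y)\ge f\ \text{ where } y<\psi .
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded smooth domain. The functions $f$ and $\varphi\le\psi$ are continuous on $\bar\Omega$, with $\varphi<0<\psi$ on $\partial\Omega$. The unilateral case $\varphi\equiv-\infty$ is included. The operator is $A(y)=F(x,y,\nabla y,D^2y)$. We assume that $F$ is continuous, uniformly Lipschitz in its last three arguments, nondecreasing in $y$, and uniformly elliptic:

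$$
\nu\operatorname{tr}Y\le F(\cdot,X)-F(\cdot,X+Y)\le\mu\operatorname{tr}Y\quad\text{for }Y\ge0,\qquad 0<\nu\le\mu .
$$

This covers linear, Bellman and Isaacs operators.

For linear $A$, problem (1.1) is a variational inequality of the first kind. Ito and Kunisch [13] replace its unilateral complementarity condition by $\lambda=\max(0,\bar\lambda+\gamma(y-\psi))$. They deduce from the maximum principle that the semi-smooth Newton method converges from every initial guess. Their $L^\infty$ estimate leads to the choice $\gamma\sim h^{-2}$ on a grid of size $h$, and their computations recover the free boundary up to the grid size.

We ask whether the same grid can give more accuracy without loss of the maximum principle. Two facts suggest that it cannot. The second derivatives of the solution jump across the free boundary, and monotone schemes are at most second order consistent [18]. In Section 5 we show that no penalty or smoothing function, combined with any fixed linear stencil, improves on $h^2$ when $n\ge2$.

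We therefore impose the constraints between the nodes as well. Let $\Omega_h=\Omega\cap h\mathbb Z^n$. Fix an integer $m\ge2$, a width $R$ and a class $\mathcal T$ of trial functions. For $x\in\Omega$ put $B_x=B(x,Rh)$ and $\mathcal N_x=(\Omega_h\cap B_x)\setminus\{x\}$. We call $p\in\mathcal T$ *admissible at $x$* if

$$
p\le\psi\ \text{ in }B_x\cap\Omega,\qquad p\le0\ \text{ on }B_x\cap\partial\Omega,\qquad |\rho_p|_{L^n(B_x\cap\Omega)}\le h^{m+1},
$$

where $\rho_p=(A(p)-f)^+\chi_{\{p>\varphi\}}$. For a grid function $v$ define

$$
T_hv(x)=\sup\{p(x):\ p\text{ admissible at }x,\ \ p\le v\text{ on }\mathcal N_x\}.\tag{1.2}
$$

The scheme is the following local form of Perron's method:

$$
y_h=T_hy_h\quad\text{on }\Omega_h.\tag{1.3}
$$

The same formula extends $y_h$ to all of $\Omega$. The scheme is monotone, since $v\le v'$ implies $T_hv\le T_hv'$.

Two classes $\mathcal T$ will be used. One is the space $\mathcal P_{m+1}$ of polynomials of degree at most $m+1$. The other is a class $\mathcal S_d$ of semi-algebraic functions, defined below. In both cases the number of real parameters in (1.2) is independent of $h$.

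**Definition 1.1.** A continuous function $y$ has *at most $N$ branches* if near every point it satisfies an equation $y^N+a_1y^{N-1}+\dots+a_N=0$ with real $C^\infty$ coefficients $a_j(x)$.

A piecewise smooth function, which locally agrees at each point with one of $N$ smooth functions $y_j$, has this property because $\prod_j(y-y_j)=0$. Nothing is required of the interfaces between the pieces.

Our main result is Theorem 3.2. For all $m$ and $N$ there are $d$ and $R$ such that (1.3) with $\mathcal T=\mathcal S_d$ satisfies

$$
|y_h-y^*|_{L^\infty(\Omega)}\le Ch^m
$$

whenever the solution $y^*$ extends to a $C^{1,1}$ function with at most $N$ branches near $\bar\Omega$. The scheme uses no information about the location of free boundaries or switching surfaces.

The paper is organized as follows. Section 2 proves the maximum principle behind this result and shows that (1.3) is well posed. For unilateral problems with convex $F$ and polynomial trial functions, it also establishes global and superlinear convergence of the semi-smooth Newton method. Section 3 proves convergence under the comparison principle alone, and then the estimates of order $m$. Section 4 treats an explicit five-point scheme for the Laplacian. Section 5 contains examples, among them a class of planar problems in which every solution satisfies our hypothesis.

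For linear elements on suitable meshes, the known $L^\infty$ error is of order $h^2$ up to logarithms. For nondegenerate problems the free boundary error is the square root of this [5, 17]. Quadratic elements give order $3/2-\varepsilon$ in $H^1$ [6]. Higher accuracy has been sought by tracking the free boundary [20] and, in one space dimension, by deferred correction [23]. For nonlinear operators, filtered schemes relax monotonicity in order to pass second order [11]; see [22] for obstacle problems.

Our result does not contradict the barrier in [18], which concerns consistency on arbitrary smooth functions. Scheme (1.3) has high order only on solutions, as do the compact schemes for linear equations in [16]. We know of no earlier monotone scheme of arbitrary order for general uniformly elliptic nonlinear operators, even without an obstacle.

The high order results are existence theorems. The constants $d$ and $R$ given by the proofs are large, the local problem for $\mathcal S_d$ is nonconvex, and no claim of practical efficiency is made for it. We also do not assert that every solution has finitely many branches.

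We conclude with the tools that will be needed. Let $b$ be the Lipschitz constant of $F$ in the gradient, and set

$$
\mathcal Mq=\mu\operatorname{tr}(D^2q)^+-\nu\operatorname{tr}(D^2q)^-+b|\nabla q| .
$$

The operator $\mathcal M$ is subadditive and positively homogeneous, and

$$
A(v)-A(v+q)\le\mathcal Mq\qquad\text{wherever }q\ge0.\tag{1.4}
$$

**Proposition 1.1** (Aleksandrov's estimate, [12, Th. 9.1]). *Let $G$ be bounded and open, with $b\operatorname{diam}G\le2\nu$. If $q\in W^{2,n}_{\rm loc}(G)\cap C(\bar G)$ satisfies $\mathcal Mq\ge-\rho$ a.e. and $q\le0$ on $\partial G$, then $q\le C(n,\nu)\operatorname{diam}(G)\,|\rho|_{L^n(G)}$.*

A set has *complexity at most $d$* if it is a Boolean combination of at most $d$ sets $\{P>0\}$, where the $P$ are polynomials of degree at most $d$. The complexity of a function is that of its graph. We let $\mathcal S_d$ consist of all sums of a polynomial in $\mathcal P_2$ and a function in $C^{1,1}_{\rm loc}(\mathbb R^n)$ of complexity at most $d$.

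In the next statement, "bounded" means bounded in terms of the dimension and the complexity of the given sets, independently of all coefficients.

**Proposition 1.2** (see [2]).

(i) *A set defined by a fixed first order formula from real parameters and sets of bounded complexity has bounded complexity. This applies in particular to sums, derivatives, suprema and infima of functions.*

(ii) *A set of bounded complexity has a bounded number of connected components, each of bounded complexity. Its boundary lies in the zero set of a nonzero polynomial of bounded degree.*

(iii) *If $Z\subset\mathbb R^n\times\mathbb R$ has bounded complexity, then $\mathbb R^n$ splits into a bounded number of connected cells of bounded complexity. Over each cell there are finitely many ordered continuous functions of bounded complexity such that $Z$ is a union of some of their graphs and of the bands they delimit.*

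## 2. The discrete problems and convergence of iterative methods

It is not evident that the nodal constraints in (1.2) have any effect. For $A=-\Delta$ and $n\ge2$ they have none if all smooth trial functions are allowed, because points have zero capacity. We show that they control $p(x)$ when the complexity is bounded.

The idea is that a subsolution which is positive only on a thin set must grow exponentially, and a semi-algebraic function cannot do so for long. Growth arguments of this kind go back to Landis. They are applied to nodal domains of eigenfunctions in [8].

**Lemma 2.1.** *For every $d$ and $\varepsilon>0$ there is $J$ with the following property. If $\ell>0$ and $M:(0,J\ell)\to(0,\infty)$ has complexity at most $d$, then $M(r+\ell)\le e^\varepsilon M(r)$ for some $r\in(0,(J-1)\ell)$.*

*Proof.* The graph of $M$ has empty interior. Hence $\sum_{j\le d_1}a_j(r)M(r)^j=0$, with polynomials $a_j$ of degree at most $d_1=d_1(d)$ that are not all zero.

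The nonzero $a_j$ have at most $d_2=d_1(d_1+1)$ complex zeros in total. Divide $(0,J\ell)$ into $d_2+1$ equal open intervals. One of them contains the real part of no zero. Let $I$ be its middle third. Every zero has distance at least $|I|$ from $I$, so each nonzero $|a_j|$ varies on $I$ by a factor of at most $2^{d_1}$.

At each $r\in I$, the two largest of the terms $|a_j(r)|M(r)^j$ differ by a factor of at most $d_1$. Fix $r_0\in I$. It follows that $\log M(r)$ lies within $C(d)$ of one of the numbers

$$
(j-i)^{-1}\log|a_i(r_0)/a_j(r_0)|,\qquad i\ne j,\quad a_i,a_j\not\equiv0.
$$

Thus $\log M(I)$ contains at most $C(d,\varepsilon)$ points with mutual distances greater than $\varepsilon$. If the assertion failed, an arithmetic progression of step $\ell$ in $I$ would give at least $J/(3d_2+3)-1$ such points. This is impossible for large $J$. □

**Theorem 2.1.** *For every $d$ there are $R_0=R_0(n,d,\mu/\nu)$ and $C=C(n,d,\mu,\nu)$ such that the following holds if $R\ge R_0$ and $bRh\le\nu$. Let $x\in\Omega$, and let $q\in C^{1,1}(\bar B_x)$ satisfy*

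$$
\mathcal Mq\ge-\rho\ \text{ a.e. in }\{q>0\}\cap B_x\cap\Omega,\qquad q\le0\ \text{ on }\mathcal N_x\cup(B_x\cap\partial\Omega).
$$

*If $|q-\tilde q|\le\eta$ on $B_x$ for a continuous function $\tilde q$ of complexity at most $d$, then*

$$
q(x)\le C\big(\eta+h|\rho|_{L^n(B_x\cap\Omega)}\big).
$$

*Proof.* We may assume $\tilde q(x)>\eta$. Let $U$ be the component of $\{\tilde q>\eta\}\cap B_x$ containing $x$. It has bounded complexity, and $q>0$ on $U$. Hence $U$ does not meet $\partial\Omega$, lies in $\Omega$, and contains no point of $h\mathbb Z^n\setminus\{x\}$. The functions

$$
s=(q-2\eta)^+\chi_U,\qquad \tilde s=(\tilde q-\eta)\chi_U
$$

are continuous on $B_x$ and satisfy $s\le\tilde s\le s+2\eta$.

We first show that $U$ is thin. Let $\Pi\ne0$ be a polynomial of bounded degree vanishing on $\partial U$. Given a ball $B(z,\ell)$, let $z'$ maximize $|\Pi|$ on $\bar B(z,\ell/2)$. Equivalence of norms gives $|\nabla\Pi|\le C\ell^{-1}|\Pi(z')|$ on $B(z,\ell)$. Therefore $\Pi$ has no zero in $B(z',\kappa\ell)$, for some $\kappa=\kappa(n,d)\in(0,\frac12]$.

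Choose $\ell=2\sqrt n\,h/\kappa$. Then $B(z',\kappa\ell)$ contains two lattice points, and at least one of them is outside $U$. Since this ball does not meet $\partial U$, it is disjoint from $U$.

Next suppose that $\bar B(z,3\ell)\subset B_x$, and let $S$ be the maximum of $s$ on this ball. On the annulus $\kappa\ell<|\cdot-z'|<2\ell$ take

$$
\omega=c_1-c_2|\cdot-z'|^{-\alpha},\qquad \alpha=n\mu/\nu,
$$

normalized to equal $0$ on the inner sphere and $1$ on the outer sphere. Since $2b\ell\le\nu$, differentiation gives $\mathcal M\omega\le0$. Let $\theta\in(0,1)$ be the value of $\omega$ at radius $\ell$. It depends only on $\kappa$ and $\alpha$.

On the part of the annulus where $s>S\omega$ we have $s=q-2\eta$, and hence $\mathcal M(s-S\omega)\ge-\rho$. On the boundary of this part, $s-S\omega\le0$. Proposition 1.1 gives

$$
s(z)\le\theta S+Ch|\rho|_{L^n(B_x\cap\Omega)}.
$$

This also holds if $z$ lies in the closed inner ball, where $s=0$.

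The function $M(r)=\max_{\bar B(x,r)}\tilde s$ is positive and has bounded complexity. We have shown that

$$
M(r)\le\theta M(r+3\ell)+2\eta+Ch|\rho|_{L^n(B_x\cap\Omega)}\qquad\text{if }r+3\ell<Rh.
$$

For sufficiently large $R_0$, Lemma 2.1 provides such an $r$ with $M(r+3\ell)\le\theta^{-1/2}M(r)$. Hence

$$
(1-\sqrt\theta)M(r)\le2\eta+Ch|\rho|_{L^n(B_x\cap\Omega)}.
$$

Since $q(x)\le M(r)+2\eta$, the theorem follows. □

From now on $d\ge m+1$ is fixed, and $\mathcal T$ is $\mathcal P_{m+1}$ or $\mathcal S_d$. We fix $R$ so large that Theorem 2.1 applies whenever $\tilde q$ is the difference of a trial function and a continuous function of complexity at most $d$. The required size of $R$ depends only on $n$, $d$ and $\mu/\nu$. The grid size $h$ is assumed sufficiently small, and constants are independent of $h$ and $x$.

**Proposition 2.1.** *Let $V\in C^{1,1}(\bar B_x)$ satisfy $V\ge v$ on $\mathcal N_x$ and $V\ge0$ on $B_x\cap\partial\Omega$. In $B_x\cap\Omega$ assume that $V\ge\varphi$, and that $A(V)\ge f$ a.e. where $V<\psi$. If $V$ differs on $B_x$ by at most $\eta$ from a continuous function of complexity at most $d$, then*

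$$
T_hv(x)\le V(x)+C(\eta+h^{m+2}).
$$

*Proof.* Let $p$ compete in (1.2), and put $q=p-V$. At points of $B_x\cap\Omega$ where $q>0$ we have $\varphi\le V<p\le\psi$. There (1.4) gives $\mathcal Mq\ge A(V)-A(p)\ge-\rho_p$ a.e. Apply Theorem 2.1. □

Fix a smooth function $\zeta$ with $\zeta\ge2$ and $\mathcal M\zeta\le-2$ on $\bar\Omega$. One may take $\zeta=c_1-c_2e^{\alpha x_1}$ with $\alpha>b/\nu$.

**Proposition 2.2.** *The operator $T_h$ is finite valued and satisfies $|T_hv-T_hv'|\le\max_{\Omega_h}|v-v'|$ on $\Omega$. There is $c>0$ such that*

$$
T_h(v-t\zeta)\ge T_hv-t(\zeta-ch^2)\quad\text{on }\Omega_h,\qquad t\ge0.\tag{2.1}
$$

*Equation (1.3) has a unique solution, and for every grid function $v$*

$$
\max_{\Omega_h}|v-y_h|\le Ch^{-2}\max_{\Omega_h}|v-T_hv|.\tag{2.2}
$$

*Moreover, $T_hv\le v$ implies $y_h\le v$, and $T_hv\ge v$ implies $y_h\ge v$.*

*Proof.* Let $\zeta_x$ be the quadratic Taylor polynomial of $\zeta$ at $x$, plus $c(2|\cdot-x|^2-h^2)$. For a small fixed $c$ and small $h$, we have $\zeta_x\ge1$ and $\mathcal M\zeta_x\le-1$ on $B_x$. Also $\zeta_x(x)=\zeta(x)-ch^2$, and $\zeta_x\ge\zeta$ on $\mathcal N_x$ when $x$ is a node.

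For large $K$, (1.4) shows that $-K\zeta_x$ competes in (1.2) and that Proposition 2.1 applies to $K\zeta_x$. Hence $T_hv(x)$ is finite.

If $p$ is admissible and $t\ge0$, then $p-t$ and $p-t\zeta_x$ are admissible by (1.4). Together with monotonicity, this proves the first estimate and (2.1).

By (2.1) and monotonicity, $T_h$ is a contraction in the norm $\max_{\Omega_h}|v|/\zeta$, with factor $1-ch^2/\max\zeta$. This gives existence, uniqueness and (2.2). The last assertion follows by iterating $T_h$ from $v$. □

In particular, the fixed point iteration always converges. Now suppose that $\varphi\equiv-\infty$, that $\mathcal T=\mathcal P_{m+1}$, and that $F$ is convex in its last three arguments. Then (1.2) is a convex program, and $v\mapsto T_hv(x)$ is concave. Its supergradients are the Lagrange multipliers of the nodal constraints.

**Semi-smooth Newton algorithm**

(i) Choose a grid function $y_0$ and set $k=0$.

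(ii) At each node $x$, evaluate $T_hy_k(x)$ and choose a supergradient. Let $P_k$ be the matrix with these rows.

(iii) Solve $(I-P_k)(y_{k+1}-y_k)=T_hy_k-y_k$.

(iv) Increase $k$ by one and return to (ii).

The zero rows of $P_k$ take the place of the active set in [13]. The proof below is the usual one for Howard's algorithm; compare [4].

**Theorem 2.2.** *In the convex unilateral case just described, the algorithm is well defined for every $y_0$, and*

$$
y_h\le y_{k+1}\le T_hy_k\le y_k\qquad\text{for }k\ge1.
$$

*For fixed $h$, the iterates converge superlinearly to $y_h$.*

*Proof.* We have $T_hv\le T_hy_k+P_k(v-y_k)$ for all $v$. Monotonicity gives $P_k\ge0$. Taking $v=y_k-\zeta$ and using (2.1) gives $P_k\zeta\le\zeta-ch^2$. Hence $(I-P_k)^{-1}$ exists, is nonnegative, and is bounded independently of $k$.

Taking $v=y_{k+1}$ gives $T_hy_{k+1}\le y_{k+1}$, so $y_h\le y_{k+1}$. For $k\ge1$ the right hand side in (iii) is therefore nonpositive. Thus $y_{k+1}\le y_k$, and $y_{k+1}=T_hy_k+P_k(y_{k+1}-y_k)\le T_hy_k$. The contraction property now shows that $e_k=y_k-y_h$ tends to zero.

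For every matrix $P$ of supergradients at $y_h$,

$$
(I-P_k)e_{k+1}=T_hy_k-T_hy_h-P_ke_k\le(P-P_k)e_k .
$$

Every accumulation point of the bounded sequence $P_k$ is such a matrix. Choosing $P$ nearest to $P_k$ and using $e_{k+1}\ge0$ gives $|e_{k+1}|=o(|e_k|)$. □

## 3. Convergence of the discrete problems

We begin with a result that needs no regularity of the solution. Write (1.1) as

$$
\mathcal G(y):=\max\{y-\psi,\ \min\{y-\varphi,\ A(y)-f\}\}=0.
$$

The *comparison principle* is the statement that a bounded viscosity subsolution lies below a bounded viscosity supersolution if it does so on $\partial\Omega$. Sufficient conditions are given in [9].

**Theorem 3.1.** *If the comparison principle holds, then (1.1) has a unique viscosity solution $y^*$, and $\max_{\Omega_h}|y_h-y^*|\to0$ as $h\to0$.*

*Proof.* We use the method of Barles and Souganidis [1]. Let $V$ be smooth and let $x_0\in\bar\Omega$. Fix a sign and assume that $\pm\mathcal G(V)(x_0)>0$. If $x_0\in\partial\Omega$, assume also that $\pm V(x_0)>0$. We claim that

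$$
\pm\big(V+t-T_h(V+t)\big)(x)>0\tag{3.1}
$$

for all nodes $x$ near $x_0$, provided $|t|$ and $h$ are small.

Let $V_x$ be the quadratic Taylor polynomial of $V+t$ at $x$, plus $\pm\varepsilon(2|\cdot-x|^2-h^2)$. For a small fixed $\varepsilon>0$, the assumed strict inequalities persist for $V_x$ on $B_x\cap\bar\Omega$. Moreover, $\pm(V_x-V-t)\ge0$ on $\mathcal N_x$. For the lower sign, $V_x$ competes in (1.2). For the upper sign, Proposition 2.1 applies to $V_x$ with $\eta=0$. Since $V_x(x)=V(x)+t\mp\varepsilon h^2$, both cases give (3.1).

For $x_0\in\partial\Omega$, an exterior ball provides a smooth $\omega$ with $\mathcal M\omega\le-1$, $\omega(x_0)=0$ and $\omega>0$ elsewhere on $\bar\Omega$. For large $K$ and every $\delta>0$, (3.1) applies to $\pm(K\omega+\delta)$ at all points of $\bar\Omega$. By compactness and Proposition 2.2, $|y_h|\le K\omega+\delta$ on $\Omega_h$ for small $h$. Thus the upper and lower half-relaxed limits $\overline y$ and $\underline y$ of the nodal values are bounded and vanish on $\partial\Omega$.

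Suppose that $\overline y-V$ has a strict local maximum equal to zero at $x_0\in\Omega$. Along a sequence $h\to0$, there are nodes $x_h\to x_0$ and numbers $t_h\to0$ such that $y_h\le V+t_h$ at the nodes near $x_0$, with equality at $x_h$. Monotonicity gives $(V+t_h)(x_h)\le T_h(V+t_h)(x_h)$. By (3.1), $\mathcal G(V)(x_0)\le0$.

Hence $\overline y$ is a subsolution. In the same way $\underline y$ is a supersolution. Comparison gives $\overline y=\underline y$, which proves the theorem. □

### 3.1. Semi-algebraic case

We need an approximation result that does not depend on the geometry of the interfaces. Its first step replaces smooth functions by Taylor polynomials to obtain sets of bounded complexity, as in [24]. Its second step uses the Lasry–Lions regularization [15] in Bernard's symmetric form [3].

**Proposition 3.1.** *For all $N$ and $k\ge2$ there is $d_0=d_0(n,N,k)$ with the following property. Let $y$ be $C^{1,1}$ with at most $N$ branches in a neighborhood of $\bar\Omega$. For every cube $Q$ of sufficiently small side $r$ that meets $\bar\Omega$, there is $p_Q\in C^{1,1}_{\rm loc}(\mathbb R^n)$ of complexity at most $d_0$ such that*

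$$
|y-p_Q|_{W^{1,\infty}(Q)}+|D^2(y-p_Q)|_{L^n(Q)}\le Cr^k .
$$

*The constant $C$ depends on $y$ but not on $Q$.*

*Proof.* Put $K=2nk$. By compactness, the constants in the first two steps are uniform over all small cubes in a fixed neighborhood of $\bar\Omega$.

*Step 1. Uniform approximation.* On the doubled cube $2Q$, the function $y$ satisfies one equation as in Definition 1.1. Replace its coefficients by their Taylor polynomials of degree $KN-1$. This gives a polynomial $P(x,t)$, monic of degree $N$ in $t$, such that the graph of $y$ over $2Q$ lies in

$$
Z=\{(x,t):x\in2Q,\ |P(x,t)|\le Cr^{KN}\}.
$$

Every point of a fiber of $Z$ is within $Cr^K$ of a complex root of $P(x,\cdot)$. The fibers are therefore compact and have measure at most $Cr^K$.

Apply Proposition 1.2(iii) to $Z$. Over each cell, $Z$ consists of blocks of consecutive graphs and bands, separated by open bands outside $Z$. The graph of $y$ over the cell is connected, so it lies in one block. Let $\tilde y$ be the lower boundary of that block. This defines a possibly discontinuous function of bounded complexity with $|y-\tilde y|\le Cr^K$ on $2Q$.

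*Step 2. Regularization.* Let $a$ be the affine Taylor polynomial of $y$ at the center of $Q$. Let $\chi$ be a rescaled copy of a fixed piecewise polynomial $C^2$ cutoff, equal to one on $Q$ and supported in $2Q$. Put $v=\chi(y-a)$ and $\tilde v=\chi(\tilde y-a)$. Then $|D^2v|\le1/t$ on $\mathbb R^n$ for some $t>0$ independent of $Q$. Define

$$
I_tv(x)=\inf_z\Big(v(z)+\frac{|x-z|^2}{2t}\Big),\qquad I^tv=-I_t(-v),\qquad \mathcal R=I^tI_{2t}I^t .
$$

The operator $I^t$ maps bounded functions to bounded Lipschitz functions. By [15], $I^tI_{2t}$ maps these to $C^{1,1}$ functions with Hessian bounded by $1/t$. Each factor of $\mathcal R$ is nonexpansive in the supremum norm.

Since $|D^2v|\le1/t$, the graph of $v$ is touched at every point, from above and from below, by paraboloids of opening $1/t$. This means that $I_tI^tv=v=I^tI_tv$. As $I_{2t}=I_tI_t$, we obtain $\mathcal Rv=v$.

Set $p_Q=a+\mathcal R\tilde v$. Its complexity is bounded by Proposition 1.2(i). On $\mathbb R^n$, the function $\mathcal R\tilde v-v$ is $O(r^K)$ and has bounded Hessian. By interpolation, on $Q$,

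$$
|p_Q-y|\le Cr^K,\qquad|\nabla(p_Q-y)|\le Cr^{K/2},\qquad|D^2(p_Q-y)|\le C.\tag{3.2}
$$

*Step 3. Second derivatives.* Divide $Q$ into dyadic cubes $Q'$ of side $2^{-j}r$, and let $G_j=\nabla p_{Q'}$ on each of them. By (3.2), $G_j\to\nabla y$ uniformly.

On a cube of generation $j+1$, the components of $G_{j+1}-G_j$ have bounded complexity and size at most $C(2^{-j}r)^{K/2}$. Along a segment parallel to an edge, they have a bounded number of intervals of monotonicity. Therefore the total variation of $G_{j+1}-G_j$ along such a line through $Q$, including the jumps between cubes, is at most $C2^j(2^{-j}r)^{K/2}$.

Since $K>2$, these bounds are summable. The variation of $\nabla(y-p_Q)$ along each such line is thus at most $Cr^{K/2}$. Integrating over the lines gives $|D^2(y-p_Q)|_{L^1(Q)}\le Cr^{nk}$. The last bound in (3.2) converts this into the asserted $L^n$ estimate. □

**Theorem 3.2.** *Let $y^*$ satisfy (1.1) almost everywhere, and assume that it extends to a $C^{1,1}$ function with at most $N$ branches in a neighborhood of $\bar\Omega$. Let $\mathcal T=\mathcal S_d$ with $d\ge\max\{m+1,d_0(n,N,m+2)\}$, and choose $R$ as in Section 2. Then, for small $h$,*

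$$
|y_h-y^*|\le Ch^m\quad\text{everywhere in }\Omega .
$$

*Proof.* Let $x\in\Omega$. Apply Proposition 3.1 with $k=m+2$ to the cube $Q$ with center $x$ and side $2Rh$. Put $\eta=|y^*-p_Q|_{L^\infty(Q)}\le Ch^{m+2}$. Proposition 2.1 with $V=y^*$ gives

$$
T_hy^*(x)\le y^*(x)+Ch^{m+2}.\tag{3.3}
$$

For the opposite inequality take $p=p_Q-\eta\le y^*$. Where $p>\varphi$ we also have $y^*>\varphi$, and hence $A(y^*)\le f$ a.e. By (1.4), $\rho_p\le(\mathcal M(y^*-p))^+$. Therefore

$$
|\rho_p|_{L^n(B_x\cap\Omega)}\le Ch^{m+2}\le h^{m+1}.
$$

Thus $p$ competes in (1.2), and $T_hy^*(x)\ge y^*(x)-2\eta$.

We have proved that $|T_hy^*-y^*|\le Ch^{m+2}$ on $\Omega$. Estimate (2.2) gives the result at the nodes. The first estimate of Proposition 2.2 extends it to $\Omega$. □

**Remark 3.1.** By the contraction property, $O(h^{-2}|\log h|)$ fixed point sweeps reach this accuracy, and (1.2) need only be evaluated to within $h^{m+2}$. Under the assumptions of Theorem 3.2, nodal accuracy $\varepsilon$ therefore requires $O(\varepsilon^{-(n+2)/m}|\log\varepsilon|)$ local problems of fixed dimension.

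### 3.2. Polynomial case

Let $\varphi\equiv-\infty$, and let $F$, $f$ and $\psi$ be $C^\infty$. We call $y^*$ *regular* if

$$
\psi-y^*=(w^+)^2,\qquad w\in C^\infty(\bar\Omega),\qquad\nabla w\ne0\ \text{ on }\Gamma=\{w=0\}.\tag{3.4}
$$

This says that the free boundary $\Gamma$ is a smooth hypersurface, and that $y^*$ is smooth up to $\Gamma$ and leaves the obstacle quadratically on one side.

For $A=-\Delta$ and $f+\Delta\psi>0$, condition (3.4) holds if the active set has positive density at each free boundary point [7, 14]. For constant $f+\Delta\psi>0$ and $n\le4$, this is the generic situation in the sense of [10].

We extend $w$ and $\psi$ smoothly beyond $\bar\Omega$. The following inequality lets us cross $\Gamma$ with a single polynomial. If $|W-W(x)|\le Lh$ on a set and $t=-W(x)\in(0,Lh)$, then on that set

$$
(W^+)^2\le\vartheta\,(W+t)^2,\qquad\vartheta=1-\frac t{Lh}.\tag{3.5}
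$$

Indeed, where $W>0$ we have $W+t\le Lh$, and hence $W\le\vartheta(W+t)$.

**Theorem 3.3.** *Under these assumptions let $y^*$ be regular, and let $\mathcal T=\mathcal P_{m+1}$. If $R$ is sufficiently large, depending only on $n$, $m$ and $\mu/\nu$, then $|y_h-y^*|\le Ch^m$ on $\Omega$ for small $h$.*

*Proof.* The solution is $C^{1,1}$ and has two branches. The proof of (3.3) therefore applies when $R$ corresponds to $d=\max\{m+1,d_0(n,2,m+2)\}$. It remains to bound $T_hy^*(x)$ from below.

We construct a function $Y$, bounded in $C^{m+2}(B_x)$ uniformly in $x$ and $h$, such that

$$
Y(x)=y^*(x),\qquad Y\le y^*\ \text{ and }\ A(Y)\le f+Ch^m\ \text{ in }B_x\cap\bar\Omega.\tag{3.6}
$$

Choose $L$ so that $|w-w(x)|\le Lh$ on $B_x$. The smooth function $A(\psi-w^2)-f$ vanishes where $w>0$. It thus vanishes to infinite order on $\Gamma$, and it is $O(h^m)$ where $w\ge-2Lh$.

If $w(x)\ge0$, take $Y=\psi-w^2$. If $w(x)\le-Lh$, take $Y=\psi$, which equals $y^*$ on $B_x$. In both cases (3.6) holds.

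In the remaining case put $t=-w(x)$ and $Y=\psi-\vartheta(w+t)^2$. The first two properties in (3.6) follow from (3.5). The difference

$$
e=Y-(\psi-w^2)=\frac t{Lh}w^2-\vartheta t(2w+t)
$$

satisfies, on $B_x$,

$$
|e|+|\nabla e|\le Ct,\qquad D^2e=\frac{2t}{Lh}\nabla w\otimes\nabla w+O(t).
$$

Since $|\nabla w|$ is bounded below near $\Gamma$, ellipticity gives

$$
A(Y)\le A(\psi-w^2)-\frac{2\nu t}{Lh}|\nabla w|^2+Ct\le f+Ch^m .
$$

This proves (3.6).

Let $p_0$ be the Taylor polynomial of $Y$ at $x$ of degree $m+1$. Then $|p_0-Y|\le Ch^{m+2}$ and $A(p_0)\le f+Ch^m$. The quadratic $q=Kh^m(2R^2h^2-|\cdot-x|^2)$ satisfies $q\ge KR^2h^{m+2}$ and $\mathcal Mq\le-\nu Kh^m$ on $B_x$.

For a large fixed $K$, the polynomial $p=p_0-q$ thus satisfies $p\le y^*$ and $\rho_p=0$. Hence $T_hy^*(x)\ge y^*(x)-Ch^{m+2}$, and we conclude as in Theorem 3.2. □

**Corollary 3.1.** *Let $\mathcal A^*=\{y^*=\psi\}$ and $\mathcal A_h=\{x\in\Omega:\psi-y_h\le h^{m-1}\}$. Under the assumptions of Theorem 3.2 or Theorem 3.3, for small $h$,*

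$$
\mathcal A^*\subset\mathcal A_h\subset\{\psi-y^*\le2h^{m-1}\}.
$$

*If (3.4) holds with $\Gamma\ne\emptyset$, the Hausdorff distance between $\partial\mathcal A_h$ and $\Gamma$ is $O(h^{(m-1)/2})$.*

*Proof.* The inclusions follow from $|y_h-y^*|\le h^{m-1}$. Under (3.4) they place $\mathcal A_h$ between $\{w\le0\}$ and $\{w\le\sqrt2\,h^{(m-1)/2}\}$, and $\nabla w\ne0$ on $\Gamma$. □

## 4. A five-point scheme

For the Laplacian, the obstacle can be imposed between the nodes in closed form. Let $A=-\Delta$ and $\varphi\equiv-\infty$, with $f$ and $\psi$ smooth. Put $g=f+\Delta\psi$. The gap $u^*=\psi-y^*$ satisfies $\min\{u^*,g-\Delta u^*\}=0$, with $u^*=\psi$ on $\partial\Omega$.

From a node $x$ draw $2n$ arms in the coordinate directions. Each ends at the next node, where it carries the value of the grid function $v$, or at the first point of $\partial\Omega$, where it carries $\psi$. A *stencil* $s$ is obtained by cutting any number of arms at positive lengths and assigning the value zero to the cut ends.

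With lengths $h_i^\pm$ and end values $v_i^\pm$, the Shortley–Weller formula [21] and its normalizing factor are

$$
\Delta_sv(x)=\sum_{i=1}^n\sum_\pm\frac{2\,(v_i^\pm-v(x))}{h_i^\pm(h_i^++h_i^-)},\qquad\frac1{\tau_s}=\sum_{i=1}^n\frac2{h_i^+h_i^-}.
$$

We consider

$$
u_h=S_hu_h,\qquad S_hv=\max\Big\{0,\ \sup_s\big[v+\tau_s(\Delta_sv-g)\big]\Big\}.\tag{4.1}
$$

The quantity $v+\tau_s\Delta_sv$ is a weighted mean of the end values, and the weights have barycenter $x$. Hence $S_h$ is monotone and convex.

Take $\zeta=\mathrm{const}-|x|^2\ge1$, and let $\kappa$ be the total weight of the ends that carry no nodal value. The other ends contribute at most $\zeta(x)-(1-\kappa)h^2-\kappa\le\zeta(x)-h^2$ to the mean of $\zeta$. Thus $y\mapsto\psi-S_h(\psi-y)$ is monotone and concave, and it satisfies (2.1) with $c=1$. Only these properties were used to prove unique solvability, comparison and Theorem 2.2. All three therefore hold for (4.1).

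Equation (4.1) is equivalent to $\min\{u_h,\ g-\sup_s\Delta_su_h\}=0$. Indeed, stencils with $\tau_s\to0$ give values tending to zero in (4.1), so they can be disregarded where $u_h>0$.

The supremum can be computed at nodes whose arms all end at nodes. Fix a direction, and denote the neighboring values by $v_+\ge v_-\ge0$ and the central value by $v\ge0$. It suffices to consider cutting the arm that carries $v_-$, at length $\theta h$. This gives the second difference $h^{-2}(2v_+/(1+\theta)-2v/\theta)$. Maximizing over $\theta\in(0,1]$ and comparing with the uncut arms, we find that this direction contributes

$$
h^{-2}\Big(v_+-2v+\max\big\{v_-,\ \big((\sqrt{v_+}-2\sqrt v)^+\big)^2\big\}\Big).\tag{4.2}
$$

**Theorem 4.1.** *If $y^*$ is regular, then for small $h$*

$$
|u_h-u^*|\le Ch^2\big(\sqrt{u^*}+h\big)\quad\text{on }\Omega_h .
$$

*In particular, $|\sqrt{u_h}-w|\le Ch^2$ at every node with $u_h\ge h^2$.*

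*Proof.* Let $\omega$ solve $-\Delta\omega=1$ in $\Omega\cap\{w>0\}$, with $\omega=0$ on $\Gamma$ and $\omega=1$ on $\partial\Omega$. The quotient $e=\omega/w$ is smooth up to the boundary, and we extend it smoothly. Put

$$
W_\pm=w\pm Kh^2e,\qquad V_\pm=(W_\pm^+)^2\pm Kh^3 .
$$

For fixed $K$ and small $h$, the functions $W_\pm$ have $C^4$ norms and a Lipschitz constant $L$ bounded independently of $K$. On $\{w\ge-2Lh\}$,

$$
\Delta(W_\pm^2)=g\mp2Kh^2+o(h^2).\tag{4.3}
$$

We first show that $\Delta_sV_+(x)\le g(x)$ for every node $x$ and every stencil $s$. If $W_+(x)\le-Lh$, then $V_+$ is constant on the arms, so $\Delta_sV_+\le0$. Also $g(x)\ge0$, because $x$ is interior to the active set.

Otherwise define $U=W_+^2$ if $W_+(x)\ge0$, and $U=\vartheta(W_+ +t)^2$ as in (3.5) if $t=-W_+(x)>0$. In both cases $V_+\le U+Kh^3$ on the arms, with equality at $x$. Moreover, $\Delta U(x)\le\Delta(W_+^2)(x)$. In the second case this holds because the difference of the two sides is

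$$
2t\big(\Delta W_+-|\nabla W_+|^2/(Lh)\big)(x)\le0.
$$

If all arms are uncut and end at nodes, Taylor's formula gives $\Delta_sV_+\le\Delta U(x)+Ch^2$. For any other stencil the Taylor error is at most $Ch$. Such a stencil has an end value, either $0$ or $\psi$, that lies at least $Kh^3$ below $U+Kh^3$, and its coefficient is at least $h^{-2}$. Therefore $\Delta_sV_+\le\Delta U(x)+Ch-Kh$. For large $K$, (4.3) gives $\Delta_sV_+\le g$ in both cases. Hence $S_hV_+\le V_+$.

At a node with $W_-\le0$ we have $V_-<0\le S_hV_-$. At any other node, cut each arm at the first zero of $W_-$, if there is one. The values at cut ends and on $\partial\Omega$ exceed $W_-^2-Kh^3$ by at least $Kh^3$. The same two Taylor estimates give $\Delta_sV_-\ge g$. Hence $S_hV_-\ge V_-$.

Comparison yields $V_-\le u_h\le V_+$, which proves the first estimate. Dividing it by $\sqrt{u_h}+\sqrt{u^*}$ gives $|\sqrt{u_h}-w^+|\le Ch^2$ where $u_h\ge h^2$. At these nodes $w>0$ for small $h$, and the second estimate follows. □

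Consider a grid line crossing $\Gamma$ at an angle bounded away from zero. Take two adjacent nodes on it with $u_h\ge h^2$, within $O(h)$ of the crossing. By Theorem 4.1, the affine interpolant of $\sqrt{u_h}$ at these nodes differs from $w$ by $O(h^2)$ near the crossing. Its zero therefore locates $\Gamma$ to within $O(h^2)$.

## 5. Examples

**Example 5.1.** We show that a pointwise regularization cannot give more than second order. Let $n\ge2$, $\Omega=B(0,2)$, $A=-\Delta$, $\varphi\equiv-\infty$ and $f=1$. Choose the constant $\psi$ so that $\mathcal A^*=\bar B(0,1)$. The solution is radial and regular.

Let $\Delta_hv(x)=h^{-2}\sum_zc_zv(x+hz)$ be any fixed nonzero finite stencil with $\sum_zc_z=0$. Suppose that

$$
-\Delta_hy_h+\lambda_h=1,\qquad\lambda_h\in\beta_h(y_h-\psi)
$$

at the nodes in a fixed neighborhood of the unit sphere, where $\beta_h$ is an arbitrary monotone graph. This includes the exact complementarity condition, and the regularization of [13] with any $\gamma$ and any constant $\bar\lambda$. We claim that

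$$
\liminf_{h\to0}\ h^{-2}\max_{\Omega_h}|y_h-y^*|>0 .
$$

Suppose instead that the error is $o(h^2)$ along a sequence, and put $v_h=\psi-y_h$. Let $e$ be a unit vector for which $e\cdot\mathbb Z^n$ is dense in $\mathbb R$, and let $t>0$. By shifting the node nearest to $e$ by lattice vectors and using a diagonal argument, we find nodes $x_h\to e$ with $(|x_h|-1)/h\to t$. Then

$$
h^{-2}v_h(x_h)\to\frac{t^2}2,\qquad\Delta_hv_h(x_h)\to\Phi_e(t)=\frac12\sum_zc_z\big((t+e\cdot z)^+\big)^2 .
$$

Monotonicity of $\beta_h$ gives $\Phi_e(t)\le\Phi_{e'}(t')$ for any two such directions and $0<t<t'$. By density and continuity, the restriction of $\Phi_e$ to $(0,\infty)$ is the same for all unit vectors $e$.

Let $z_0$ have maximal length among the points with $c_z\ne0$. For $e=-z_0/|z_0|$, the second derivative of $\Phi_e$ jumps at $t=|z_0|$. If $e$ is parallel to no nonzero stencil vector, then $\Phi_e$ is a polynomial near that point. This is a contradiction.

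**Example 5.2.** Here Theorem 3.2 applies with no assumption on the free boundary. Let $n=2$, $A=-\Delta$ and $\varphi\equiv-\infty$, with $\psi$ smooth and $f+\Delta\psi\equiv1$. The gap $u^*$ is $C^{1,1}$, is smooth near $\partial\Omega$, and satisfies $\Delta u^*=\chi_{\{u^*>0\}}$.

In complex notation, $S=\bar z-4\partial_zu^*$ is holomorphic in $\{u^*>0\}$ and equals $\bar z$ on the free boundary. Sakai's theorem [19] gives three possibilities near a free boundary point, which we place at the origin.

(i) The active set has measure zero. Then $u^*$ is smooth.

(ii) The set $\{u^*>0\}$ consists of one or two domains bounded by regular analytic arcs. Then $u^*$ extends analytically across each arc, so it has at most three branches.

(iii) The origin is a cusp, and $\{u^*>0\}$ is locally the image of a half disc under a holomorphic map $\tau$ with a double zero at the origin.

In case (iii), the boundary values of $S$ give $S(\tau(\xi))=\overline{\tau(\bar\xi)}$, and $\sqrt{\tau(\xi)}$ is a local holomorphic coordinate. Integration shows that, where $u^*>0$,

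$$
u^*=\tfrac14|z|^2+H(\sqrt z)+\overline{H(\sqrt z)}
$$

for a holomorphic function $H$ and a suitable choice of the root. Hence $u^*$ is a zero of

$$
t\prod_{\epsilon,\epsilon'=\pm1}\Big(t-\tfrac14|z|^2-H(\epsilon\sqrt z)-\overline{H(\epsilon'\sqrt z)}\Big).
$$

The coefficients of this polynomial are real, and they are even in both $\sqrt z$ and $\overline{\sqrt z}$. They are therefore real analytic. Thus every solution in this class has at most five branches, and Theorem 3.2 applies with $N=5$.

**Example 5.3.** Let $n=1$, and let $g>0$ be constant. Consider a node of scheme (4.1) with $v_-=0$ and $0<2\sqrt v\le\sqrt{v_+}$. By (4.2), the equation there is $2(\sqrt{v_+}-\sqrt v)^2=gh^2$. The multiplier relative to the ordinary three-point formula is therefore

$$
\lambda=g-\frac{v_+-2v}{h^2}=\frac g2+\frac v{h^2}-\frac{\sqrt{2gv}}h .
$$

This is the function $\lambda_\sigma(z)=\sigma/2-cz-\sqrt{-2c\sigma z}$ of [13, Sect. 2], with $z=-v$, $c=h^{-2}$ and $\sigma=g$. It arises there from smoothing the max operation, and is set aside in favor of the penalty. With these parameters it accounts exactly for contact between two nodes.
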